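# How far weak subgradient methods can be improved: matching oracle bounds in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a lower bound for global minimization with weak subgradients, and a method which attains it. The oracle returns the exact function value and the entire weak subdifferential, and only oracle calls are counted. Consider 1-Lipschitz functions with a $\kappa$-Lipschitz gradient on an $n$-dimensional cube of unit diameter. If $\varepsilon\le 1/40$ and $K=\min\{n,\kappa\}\ge\varepsilon^{-300}$, every randomized method needs $\Omega(\varepsilon^{-2}\ln K/\ln\ln K)$ calls to reach accuracy $\varepsilon$. Thus the dimension-free guarantee of the convex subgradient method has no counterpart for general Lipschitz functions, even with this nonlocal oracle. Conversely, every 1-Lipschitz, $\kappa$-semiconcave function on a compact convex set of unit diameter can be globally minimized with $O(\varepsilon^{-2}\ln(\kappa/\varepsilon))$ expected calls, for $\kappa\ge1$ and in any dimension. When $n\ge\kappa$ and $\ln\kappa\ge100\ln^2(1/\varepsilon)$, the randomized complexity on the cube is $\Theta(\varepsilon^{-2}\ln\kappa/\ln\ln\kappa)$.

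**Keywords** weak subgradient · oracle complexity · lower bound · global optimization · semiconcave function

**Mathematics Subject Classification** 90C26 · 90C60 · 49J52

## 1 Introduction

The problem studied here is

$$f^*=\min_{x\in\mathbb X}f(x),\tag{1}$$

where $\mathbb X\subset\mathbb R^n$ is compact and convex with diameter $d_{\mathbb X}\le1$, and $f$ is 1-Lipschitz. The norm is Euclidean. A point $x\in\mathbb X$ with $f(x)\le f^*+\varepsilon$ is called an $\varepsilon$-solution. Throughout, $0<\varepsilon\le1/40$.

For convex $f$, the subgradient method [11] finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ iterations in every dimension. This order is optimal for large $n$ (see [2,10]).

Weak subgradients $(v,c)$, due to Azimov and Gasimov [1], support the graph of $f$ by cones and exist for all Lipschitz functions. Kasimbeyli and Mammadov [7] related them to the radial epiderivative, which was used in [4] to describe global descent directions. Dinc Yalcin and Kasimbeyli [3] built a projected method on weak subgradients. Their estimates do not involve the dimension, but they contain an additive error of the form $c\,d_{\mathbb X}$. One may ask whether a better choice of weak subgradients and steps can remove this error at a dimension-free cost.

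Related questions have been answered for stationary points. Goldstein stationary points of Lipschitz functions can be found at a dimension-free rate by randomized methods [14]. Deterministic methods cannot do so in general, but for smooth functions they can, with a logarithmic dependence on the smoothness constant [6] (see also [8]).

The lower bounds in [2,6,8,10] concern local oracles. The weak subdifferential is not local: for instance, it tells whether the current point is a global minimizer. A lower bound must therefore conceal the minimizer from an oracle which inspects the whole feasible set.

We allow a method to see all weak subgradients at each point it visits, and prove the following.

- Let $K=\min\{n,\kappa\}\ge\varepsilon^{-300}$. On a cube, every randomized method needs $\Omega(\varepsilon^{-2}\ln K/\ln\ln K)$ calls for functions with a $\kappa$-Lipschitz gradient. For general Lipschitz functions, the answer to the question above is therefore negative.
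- For $\kappa$-semiconcave functions, which may be nonsmooth, the answer is positive. A randomized method uses $O(\varepsilon^{-2}\ln(\kappa/\varepsilon))$ expected calls, and a deterministic one uses $O(\varepsilon^{-2}\ln^2(\kappa/\varepsilon))$.
- If $n\ge\kappa$ and $\ln\kappa\ge100\ln^2(1/\varepsilon)$, the randomized method meets the lower bound up to an absolute constant.

To our knowledge, no matching bounds of this kind have been published for the weak subdifferential. The oracle is an idealization. This strengthens the lower bound, but it means that the upper bounds measure information and say nothing about running time.

Section 2 collects properties of the weak subdifferential. Section 3 shows how to locate points where supporting cones touch the graph. The method is analyzed in Section 4, and the lower bound is proved in Section 5. Section 6 contains concluding remarks.

## 2 Weak Subdifferential

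**Definition 1** [1,3] The weak subdifferential of $f$ at $x\in\mathbb X$ is

$$\partial^wf(x)=\{(v,c)\in\mathbb R^n\times\mathbb R_+: f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|\ \ \forall y\in\mathbb X\}.$$

A *call* at $x$ returns the *answer* $(f(x),\partial^wf(x))$. A method chooses its calls and its output in $\mathbb X$, using the earlier answers and, if it is randomized, a random seed. It knows $\mathbb X$, $\varepsilon$ and the class containing $f$.

**Definition 2** For $\kappa\ge1$, the class $\mathcal F_\kappa$ consists of the 1-Lipschitz functions $f$ which are $\kappa$-semiconcave, that is, $f-\frac\kappa2\|\cdot\|^2$ is concave on $\mathbb X$.

This class contains the 1-Lipschitz functions with a $\kappa$-Lipschitz gradient, and all finite minima of them.

The answer at $x$ determines the envelope

$$\Phi_x(q)=\sup\{f(x)+\langle v,q-x\rangle-c\|q-x\|:(v,c)\in\partial^wf(x)\},\qquad q\in\mathbb X.$$

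It is lower semicontinuous. Since $(0,1)\in\partial^wf(x)$,

$$f(x)-\|q-x\|\le\Phi_x(q)\le f(q).\tag{2}$$

The next lemma is a form of the known relation between weak subgradients and the radial epiderivative [4,7]. We prove the version needed here.

**Lemma 1** *For a 1-Lipschitz $f$ and $x,q\in\mathbb X$,*

$$\Phi_x(q)=f(x)+\inf\Big\{\frac{f(x+t(q-x))-f(x)}t: t>0,\ x+t(q-x)\in\mathbb X\Big\}.$$

*Proof* The inequality "$\le$" follows from Definition 1, and the case $q=x$ is trivial. Let $e=(q-x)/\|q-x\|$, and let $\alpha$ be smaller than the infimum of $(f(x+se)-f(x))/s$ over feasible $s>0$. It suffices to show that $((c+\alpha)e,c)\in\partial^wf(x)$ for some $c\ge0$.

If not, then for every $c$ there are $s_c>0$ and a unit vector $e_c$ with $x+s_ce_c\in\mathbb X$ and

$$-1\le\frac{f(x+s_ce_c)-f(x)}{s_c}<\alpha\langle e,e_c\rangle-c(1-\langle e,e_c\rangle).$$

Hence $e_c\to e$ as $c\to\infty$. Pass to a subsequence with $s_c\to s$. If $s>0$, then $x+se$ is feasible and its quotient is at most $\alpha$. If $s=0$, then $x+s_ce$ is eventually feasible, and its quotient differs from the displayed one by at most $\|e_c-e\|$. Both cases contradict the choice of $\alpha$. □

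### 2.1 Functions with equal weak subdifferentials

The lower bound rests on two ways of changing a function without changing an answer. We write $B(x,R)$ for a closed ball.

**Lemma 2** *Let $f\le g$ and $f(x)=g(x)$. Suppose that for every $y\in\mathbb X$ there is $t\in(0,1]$ with*

$$g(x+t(y-x))\le(1-t)f(x)+tf(y).$$

*Then $f$ and $g$ have the same answer at $x$.*

*Proof* Clearly $\partial^wf(x)\subset\partial^wg(x)$. If $(v,c)\in\partial^wg(x)$, then

$$t(f(y)-f(x))\ge g(x+t(y-x))-g(x)\ge t(\langle v,y-x\rangle-c\|y-x\|).\qquad□$$

**Lemma 3** *Let $\mu,R>0$ and $\mu R^2\ge4\beta$. Suppose that $0\le f-\varphi\le\beta$ on $\mathbb X$, where $\varphi-\mu\|\cdot\|^2$ is convex. Then $\partial^wf(x)$ is unchanged if the inequality in Definition 1 is required only on $\mathbb X\cap B(x,R)$.*

*Proof* If $\|y-x\|\ge R$, then

$$f\Big(\frac{x+y}2\Big)\le\frac{\varphi(x)+\varphi(y)}2-\frac{\mu R^2}4+\beta\le\frac{f(x)+f(y)}2.$$

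So the weak subgradient inequality at the midpoint implies it at $y$. Finitely many halvings lead into $B(x,R)$. □

**Illustrative Example 1** On $[-\frac12,\frac12]$, let $g(y)=-\min\{|y|,h\}$ and $f(y)=\min\{g(y),-|y|/2\}$, with $0<h<1/4$. Both weak subdifferentials at $0$ equal $\{(v,c):|v|\le c-1\}$, although the minimum values are $-h$ and $-1/4$. A short steep descent conceals a long gentle one. Section 5 nests many such descents.

## 3 Approximation of Contact Points

By Lemma 1, an answer gives the slope of a supporting line along each ray. It does not say where this line touches the graph. We find such a point approximately by intersecting the lines obtained from two nearby calls.

**Proposition 1** *Let $f\in\mathcal F_\kappa$, $0<\delta\le1/(2\kappa)$ and $\xi=\kappa\delta^2$. Suppose that $y,q\in\mathbb X$ and $\Phi_y(q)\le\tau<f(y)$. Then one can find $t\ge\delta$ such that $y^+=y+t(q-y)\in\mathbb X$ and*

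$$f(y^+)\le(1-t)f(y)+t\tau+\xi.\tag{3}$$

*This takes at most 7 calls in expectation, or $O(\ln(1/\xi))$ calls deterministically, including a call at $y^+$.*

*Proof* Let $[0,t_{\max}]$ be the set of feasible $t\ge0$, and put

$$\phi(t)=f(y+t(q-y))-(1-t)f(y)-t\tau.$$

By (2), $0<f(y)-\tau\le\|q-y\|$. So $\phi$ has Lipschitz constant $L=2\|q-y\|\le2$, and $Lt_{\max}\le2$. Moreover, $\phi(0)=0$, the function $\chi(t)=\phi(t)-\kappa t^2/2$ is concave, and $\inf_{t>0}\phi(t)/t\le0$ by Lemma 1.

If $\phi(\delta)\le\xi$, return $\delta$. Otherwise $\chi(\delta)>\xi/2$. Concavity gives $\phi(t)/t\ge\kappa\delta/2$ on $(0,\delta]$, so $\phi(t^*)\le0$ for some $t^*>\delta$.

For $s\in J=[0,\xi/4]$ we have $\chi(s)\le\phi(s)\le\xi/2<\chi(\delta)$. By concavity again,

$$\phi(t)>\phi(s)\ge0\qquad(s\in J,\ s<t\le\delta).\tag{4}$$

By Lemma 1, a call at $y+s(q-y)$ determines the affine function

$$l_s(t)=\phi(s)+\sigma(s)(t-s),\qquad \sigma(s)=\inf_{s<t\le t_{\max}}\frac{\phi(t)-\phi(s)}{t-s}.$$

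Taking $t=t^*$ shows that $\sigma(s)\le0$. By (4), the infimum is attained at some $t(s)>\delta$, and $\phi(t(s))\le\phi(s)\le\xi/2$.

Let $s<s'$ in $J$. The function $l_{s'}-l_s$ is positive at $s'$ by (4), and nonpositive at $t(s)$. It is therefore strictly decreasing. It is also nonnegative at $t(s')$. Its zero $\hat t(s,s')$, which two calls determine, thus satisfies

$$t(s')\le\hat t(s,s')\le t(s),\qquad \phi(\hat t(s,s'))\le\xi/2+L\,(t(s)-t(s')).\tag{5}$$

It remains to find $s<s'$ with $L(t(s)-t(s'))\le\xi/2$.

Divide $J$ into $\lceil8/\xi\rceil$ intervals. The corresponding numbers $L(t(s)-t(s'))$ are nonnegative and their sum is at most 2. So at least half of the intervals are suitable. Choose one uniformly, compute $\hat t$, test (3) by a third call, and repeat until the test succeeds. The expected total is at most $1+2\cdot3$ calls.

For the deterministic version, start with $J$ and divide the current interval at $s_0<\dots<s_5$, including its endpoints. Put $\hat t_i=\hat t(s_{i-1},s_i)$. By (5),

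$$t(s_1)-t(s_2)\le\hat t_1-\hat t_3,\qquad t(s_3)-t(s_4)\le\hat t_3-\hat t_5.$$

The right sides are known, and their sum is at most $t(s_0)-t(s_5)$. Keep whichever of $[s_1,s_2]$ and $[s_3,s_4]$ has the smaller right side. After $\lceil\log_2(4/\xi)\rceil$ repetitions the interval is suitable. □

## 4 Weak subdifferential method for semiconcave optimization

The method keeps a center $z$ and tries to separate it from the points whose envelope value lies below a target level. If it succeeds, it projects $z$, as in Polyak's method [11]. Otherwise it moves the point of observation to a contact point. Following rays to a fixed level is related to Renegar's radial projection [13].

The parameters are the following.

- $\Gamma=\ln(6/\varepsilon^2)$ and $\Lambda=\ln(6\kappa/\varepsilon^2)$.
- $N=1+\lceil10\Lambda/\ln(1+\Lambda/\Gamma)\rceil$.
- $r=\varepsilon/4$, $\zeta=\varepsilon/(2N)$, $\delta=\zeta/(2\kappa)$ and $\xi=\kappa\delta^2$. Thus $\delta\zeta=2\xi$.

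A finitely supported probability measure is called *balanced* if its mean lies in $B(z,r)$.

**Lemma 4** *Let $Q$ be compact with $\operatorname{dist}(z,\operatorname{conv}Q)<r$. The minimum $b$ of $\mathbb E_\pi\|q-z\|^2$ over balanced measures on $Q$ is attained by some $\pi$. There is a vector $p$ such that*

$$\ell(q)=\|q-z\|^2+\langle p,q-z\rangle-r\|p\|-b$$

*is nonnegative on $Q$ and zero on the support of $\pi$. Every balanced measure $\pi'$ on $\mathbb R^n$ satisfies*

$$\mathbb E_{\pi'}\ell\le\mathbb E_{\pi'}\|q-z\|^2-b.\tag{6}$$

*Proof* The set $D=\operatorname{conv}\{(q-z,\|q-z\|^2):q\in Q\}$ is compact, which gives attainment. Separate $D$ from the convex set $\{(h,s):\|h\|\le r,\ s<b\}$. This yields $(p,p_0)\ne0$ with $p_0\ge0$ and

$$\langle p,h\rangle+p_0s\ge r\|p\|+p_0b\qquad\text{for }(h,s)\in D.$$

The distance assumption excludes $p_0=0$, so we may take $p_0=1$. Then $\ell\ge0$ on $Q$. The Cauchy–Schwarz inequality gives (6), and (6) with $\pi'=\pi$ gives the claim on the support. □

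**Algorithm 1** Choose $z\in\mathbb X$ and set $x^{best}=z$. Repeat the following round. Stop and return $x^{best}$ as soon as more than $16/\varepsilon^2$ projections have been made.

1. Call the oracle at $z$. If $f(z)<f(x^{best})$, set $x^{best}=z$. Put $U=f(x^{best})$, $y_1=z$ and $\tau_k=U-\varepsilon/2-k\zeta$ for $0\le k\le N$.
2. For $k=1,\dots,N$:
   - (a) Let $Q_k=\{q\in\mathbb X:\Phi_{y_k}(q)\le\tau_k\}$. If $Q_k=\emptyset$, stop and return $x^{best}$.
   - (b) If $\operatorname{dist}(z,\operatorname{conv}Q_k)\ge r$, replace $z$ by its projection on $\operatorname{conv}Q_k$ and end the round.
   - (c) Obtain $b_k,\pi_k,\ell_k$ from Lemma 4 for $Q_k$. If $k=1$, let $q_1$ be any support point of $\pi_1$. If $k\ge2$, let $q_k$ minimize $\ell_{k-1}(q)/\|q-q_{k-1}\|^2$ over the support points $q\ne q_{k-1}$ of $\pi_k$.
   - (d) Apply Proposition 1 to $y_k,q_k,\tau_k$, obtaining $t_k\ge\delta$ and $y_{k+1}=y_k+t_k(q_k-y_k)$.
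   - (e) If $f(y_{k+1})\le U-\varepsilon/4$, set $x^{best}=y_{k+1}$ and end the round.

### 4.1 Convergence analysis

The choice in step (c) ensures that whenever $b_k$ increases only slightly, the step $t_k$ grows by a large factor. Radzik's analysis of Newton's method for fractional programs [12] uses a tradeoff of the same kind.

**Proposition 2** *For $f\in\mathcal F_\kappa$, every round is well defined and ends in (a), (b) or (e) for some $k\le N$.*

*Proof* Whenever iteration $k$ begins, $f(y_k)-\tau_0>\varepsilon/4$. So Proposition 1 applies in (d). Since $t_k\zeta\ge\xi$, inequality (3) gives

$$f(y_{k+1})-\tau_0\le(1-t_k)(f(y_k)-\tau_0).\tag{7}$$

In particular, $t_k<1$ if iteration $k$ does not end the round.

By (2), every $q\in Q_1$ has $\|q-z\|\ge f(z)-\tau_1\ge2r$. Hence $b_1\ge4r^2$. We show by induction that $b_k$ increases as long as the round continues.

Let $k\ge2$ and $b_{k-1}\ge4r^2$. The measure $\pi_k$ is not concentrated at $q_{k-1}$, since it would then be a balanced measure on $Q_{k-1}$ of cost at most $r^2$. Thus $q_k$ exists.

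Suppose that iteration $k$ does not end the round. Put

$$\bar t=t_k+(1-t_k)t_{k-1},\qquad\theta=t_k/\bar t\in(0,1),\qquad\bar q=(1-\theta)q_{k-1}+\theta q_k\in\mathbb X.$$

Then $y_{k+1}=y_{k-1}+\bar t(\bar q-y_{k-1})$. Applying (3) twice and using $t_k\zeta\ge2\xi$, we get

$$f(y_{k+1})\le(1-\bar t)f(y_{k-1})+\bar t\tau_{k-1}+2\xi-t_k\zeta\le(1-\bar t)f(y_{k-1})+\bar t\tau_{k-1}.$$

By Lemma 1, $\bar q\in Q_{k-1}$. Since $\ell_{k-1}(q_{k-1})=0$,

$$0\le\ell_{k-1}(\bar q)=\theta\ell_{k-1}(q_k)-\theta(1-\theta)\|q_k-q_{k-1}\|^2.$$

The choice of $q_k$ now gives $(1-\theta)\|q-q_{k-1}\|^2\le\ell_{k-1}(q)$ on the whole support of $\pi_k$. Averaging and using (6),

$$0<(1-\theta)\,\mathbb E_{\pi_k}\|q-q_{k-1}\|^2\le b_k-b_{k-1}.$$

This completes the induction. The expectation is at least the variance of $\pi_k$, which is at least $B_k:=b_k-r^2$. Therefore $\theta\ge B_{k-1}/B_k$, that is,

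$$\frac{(1-t_k)t_{k-1}}{t_k}=\frac1\theta-1\le\frac{B_k}{B_{k-1}}-1.\tag{8}$$

Assume now that none of the $N$ iterations ends the round. Since $f(z)-\tau_0\le3/2$, inequality (7) gives $\prod_{k=1}^N(1-t_k)\ge\varepsilon/6$. As $t_1\ge\delta$ and $t_N<1$, the product of the left sides of (8) over $k=2,\dots,N$ is at least $\varepsilon\delta/6$.

The positive numbers $s_k=\ln(B_k/B_{k-1})$ have sum at most $\ln(1/(3r^2))\le\Gamma$. The bound $e^s-1\le se^s$ and the arithmetic-geometric mean inequality give

$$\frac{\varepsilon\delta}6\le e^\Gamma\Big(\frac\Gamma{N-1}\Big)^{N-1},\qquad\text{so}\qquad\Big(\frac{N-1}\Gamma\Big)^{N-1}\le\frac{144N\kappa}{\varepsilon^4}\le4Ne^{2\Lambda}.$$

Put $u=\Lambda/\Gamma\ge1$. Then $(N-1)/\Gamma\ge u/\ln(1+u)\ge\sqrt{1+u}$, so $((N-1)/\Gamma)^{N-1}\ge e^{5\Lambda}$. It follows that $e^{3\Lambda}\le4N\le60\Lambda+8$, which is false for $\Lambda\ge\ln6$. □

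**Theorem 1** *For every $f\in\mathcal F_\kappa$, Algorithm 1 returns an $\varepsilon$-solution. With the randomized contact search, its expected number of calls is at most*

$$\frac{176N}{\varepsilon^2}=O\Big(\frac{\Lambda}{\varepsilon^2\ln(1+\Lambda/\Gamma)}\Big).$$

*With the deterministic search it makes $O(N\Lambda/\varepsilon^2)$ calls.*

*Proof* The values of $f$ differ by at most 1, so at most $4/\varepsilon$ rounds end in (e). Hence there are at most $22/\varepsilon^2$ rounds. Each costs at most $1+7N\le8N$ expected calls, or $O(N\Lambda)$ calls deterministically.

Suppose that the output has value greater than $f^*+\varepsilon$. Then $\tau_k\ge U-\varepsilon>f^*$ throughout. By (2), a fixed minimizer $x^*$ belongs to every $Q_k$. So the algorithm does not stop in (a), and every projection lowers $\|z-x^*\|^2$ by at least $r^2$. This permits at most $16/\varepsilon^2$ projections, contrary to the stopping rule. □

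## 5 Lower bound for randomized methods

In this section $\mathbb X=\mathbb X_n=[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$, so that $d_{\mathbb X}=1$ and $\|x\|\le1/2$ on $\mathbb X$.

The starting point is the classical maximum of $m$ shifted linear functions [9,10], whose gradients a method learns one at a time. We perturb each linear function near its zero set so that learning its gradient takes $T$ calls. Making a hard instance smooth by a local operation is also a known device, see [5].

### 5.1 Test problems

For positive integers $m$ and $T$, put

$$\gamma=\frac1{24m^{3/2}},\quad\eta=\frac{\gamma^3}{1600},\quad\omega=\frac{\gamma\eta^2}{800(4T)^T},\quad M=\Big\lceil\frac{m^2T}{\omega^2}\Big\rceil,\quad d=\lceil12T\omega^{-5}\rceil.$$

Since $1/\omega\ge13m^2T$, we have $M\le\omega^{-3}$ and $n_0:=md\le\omega^{-6}$. Assume that $n\ge n_0$.

**The hidden directions.** Choose $n_0$ disjoint groups of $s=\lfloor n/n_0\rfloor$ coordinates. Their normalized indicator vectors form an orthonormal basis of a subspace $E$. Split this basis into $m$ blocks of $d$ vectors.

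For block $i$, fix a set $S_{i0}$ of $M^T$ unit vectors. Each is a combination of the vectors of the block with coefficients $\pm d^{-1/2}$, and distinct members satisfy $|\langle u,u'\rangle|\le\omega^2$. Such a set exists: for random signs, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-d\omega^4/2}\le2M^{-2T}$, and there are fewer than $M^{2T}/2$ pairs.

For every $x\in\mathbb X$,

$$\#\{u\in S_{i0}:|\langle u,x\rangle|>\omega\}\le\frac1{3\omega^2}.\tag{9}$$

Indeed, adding $k$ such vectors with suitable signs gives $k\omega\le\frac12\sqrt{k+k^2\omega^2}$.

Independently for each $i$, choose a chain $S_{i0}\supset S_{i1}\supset\dots\supset S_{iT}=\{u_i\}$, where $S_{ij}$ is a uniformly random subset of $S_{i,j-1}$ of size $M^{T-j}$. The functions

$$\rho_{ij}(x)=\max_{u\in S_{ij}}|\langle u,x\rangle|$$

are 1-Lipschitz seminorms, and they are nonincreasing in $j$.

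**The objective.** Let $a_j=2-j/T$. Let $h_j=8\omega(4T)^j$ for $0\le j<T$, and $h_T=+\infty$. On $\mathbb R^n$ define

$$g_{ij}=\max_{1\le l\le j}\min\{a_l\rho_{il},h_l\},\qquad g_i=g_{iT},\qquad\lambda_i(x)=-\tfrac12\langle u_i,x\rangle-\eta,$$

$$\psi_i=\max\{\lambda_i,-g_i\},\qquad F=\max_{1\le i\le m}(\psi_i-i\gamma).$$

All these functions are 2-Lipschitz. The products $a_l\rho_{il}$ are nonincreasing in $l$ and the $h_l$ increase, so

$$g_{ij}=\min\{g_i,h_j\}.\tag{10}$$

Since $g_i(x)\ge|\langle u_i,x\rangle|$, we also have

$$\lambda_i\le\psi_i\le\lambda_i+\eta,\qquad\psi_i(x)=\lambda_i(x)\ \text{ if }|\langle u_i,x\rangle|\ge2\eta.\tag{11}$$

Let $w$ be uniform in $E\cap B(0,\omega)$. For a function $G$ on $\mathbb R^n$, put

$$\widetilde G(x)=\tfrac13\big(\mathbb E_wG(x+w)+\gamma\|x\|^2\big),\qquad x\in\mathbb X.$$

The test function is $f=\widetilde F$. It is 1-Lipschitz on $\mathbb X$. The function $F$ depends only on the projection to $E$. By the divergence theorem, the gradient of $\mathbb E_wF(x+w)$ is $(n_0/\omega)\mathbb E[F(x+\omega e)e]$, with $e$ uniform on the unit sphere of $E$. Hence $\nabla f$ has Lipschitz constant at most $(2n_0/\omega+2\gamma)/3\le\omega^{-7}$.

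### 5.2 Analysis of the oracle answers

We first show that stage $j$ of a chain conceals all later stages. The step $t$ below does not depend on $w$, which allows the conclusion to survive averaging.

**Lemma 5** *Let $1\le j<T$ and $\rho_{ij}(x)\le\omega$. Then $g_i=g_{ij}$ on $B(x,\omega)$. For every $y$ there is $t\in(0,1]$ such that, for all $\|w\|\le\omega$,*

$$g_{ij}(x+t(y-x)+w)\ge(1-t)g_i(x+w)+tg_i(y+w).\tag{12}$$

*Proof* For $l\ge j$ we have $a_l\rho_{il}(x+w)\le4\omega\le h_0$. Hence $g_i(x+w)\le h_{j-1}$, and the first claim follows from (10).

If $g_i(y+w)\le h_j$ for all $\|w\|\le\omega$, take $t=1$. Otherwise choose $\|w_0\|\le\omega$ with $g_i(y+w_0)>h_j$, and put $\nu=\rho_{ij}(y+w_0)$. The maximum defining $g_i(y+w_0)$ is attained at an index $l>j$, so

$$h_j<g_i(y+w_0)\le a_{j+1}\nu.$$

Take $t=h_j/(a_j\nu)<1$. The triangle inequality gives

$$\rho_{ij}(x+t(y-x)+w)\ge t\nu-(1-t)\rho_{ij}(x)-\|w-tw_0\|\ge t\nu-2\omega.$$

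So the left side of (12) is at least $h_j-4\omega$. Since $g_i(y+w)\le a_{j+1}\nu+4\omega$, the right side is at most

$$h_{j-1}+\frac{a_{j+1}}{a_j}h_j+4\omega\le h_{j-1}+\Big(1-\frac1{2T}\Big)h_j+4\omega=h_j-h_{j-1}+4\omega\le h_j-4\omega.\qquad□$$

Order the $mT$ random sets as $S_{11},\dots,S_{1T},S_{21},\dots,S_{mT}$.

**Proposition 3** *For $1\le i\le m$, $1\le j\le T$ and $x\in\mathbb X$, there is a function $H$, determined by $x$ and the sets up to $S_{ij}$, with the following property. If*

$$\rho_{ij}(x)\le\omega\qquad\text{and}\qquad\rho_{l1}(x)\le\omega\ \text{ for all }l>i,\tag{13}$$

*then $f$ and $\widetilde H$ have the same answer at $x$.*

*Proof* Say that $G$ has *defect* $\beta$ if $0\le G-C\le\beta$ for some convex function $C$. Lemma 3, with $\mu=\gamma/3$ and error $\beta/3$, gives the following rule.

> (L) Let $R\ge\omega$ and $\gamma R^2\ge4\beta$. If $G$ and $G'$ have defect $\beta$ and agree on $B(x,2R)$, then $\widetilde G$ and $\widetilde{G'}$ have the same answer at $x$.

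By (11), every nonempty maximum of functions $\psi_l-l\gamma$ and $\lambda_l-l\gamma$ has defect $\eta$. For such functions, (L) applies with $R=\gamma/20$. Put $V=B(x,\gamma/10)$ and $A=\max_{l<i}(\psi_l-l\gamma)$, where an empty maximum is $-\infty$.

Assume (13). For $l\ge i$ we have $|\langle u_l,x\rangle|\le\omega$. By (11), $|\psi_l|\le\gamma/20+\omega/2+\eta\le\gamma/10$ on $V$. Consequently

$$F=\max\{A,\psi_i-i\gamma\}\quad\text{on }V.\tag{14}$$

There are three cases. Which of them occurs depends only on $j$, $x$ and $u_1,\dots,u_{i-1}$.

*Case 1: $j=T$.* Let $H$ be the right side of (14), and apply (L).

*Case 2: $j<T$, and $|\langle u_l,x\rangle|\le\gamma/5$ for some $l<i$.* Then $\psi_l\ge-\gamma/5$ on $V$, so $\psi_l-l\gamma>\psi_i-i\gamma$ there. Thus $F=A$ on $V$. Take $H=A$ and apply (L).

*Case 3: $j<T$, and $|\langle u_l,x\rangle|>\gamma/5$ for all $l<i$.* By (11), $A$ agrees on $V$ with the convex function $C=\max_{l<i}(\lambda_l-l\gamma)$. Define

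$$G_1=\max\{C,\ \lambda_i-i\gamma,\ -g_i-i\gamma\},$$

$$G_2=\max\{C,\ \lambda_i-i\gamma,\ -g_{ij}-i\gamma\},\qquad H=\max\{C,\ -g_{ij}-i\gamma\}.$$

By (14) and (L), $f$ and $\widetilde G_1$ have the same answer at $x$.

Next, $G_1\le G_2$, with equality on $B(x,\omega)$ by Lemma 5. Given $y\in\mathbb X$, take $t$ from that lemma. Inequality (12) and the convexity of $C$ and $\lambda_i$ give

$$G_2(x+t(y-x)+w)\le(1-t)G_1(x+w)+tG_1(y+w).$$

Averaging over $w$ and adding the convex term $\gamma\|\cdot\|^2$ preserve this inequality. By Lemma 2, $\widetilde G_1$ and $\widetilde G_2$ have the same answer at $x$.

Finally, $0\le g_{ij}\le h_j\le\gamma\eta^2/400$. Replacing $g_{ij}$ by $h_j$ shows that $G_2$ and $H$ have defect $h_j$, so (L) applies with $R=\eta/10$. On $B(x,\eta/5)$,

$$\lambda_i\le\eta/10+\omega/2-\eta\le-h_j\le-g_{ij}.$$

Thus $G_2=H$ there, and $\widetilde G_2$ and $\widetilde H$ have the same answer at $x$. □

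### 5.3 The lower bound and comparison with Algorithm 1

**Theorem 2** *Let $0<\varepsilon\le1/40$, $m=\lfloor(40\varepsilon)^{-2}\rfloor$, and let $T$ be a positive integer with*

$$\min\{n,\kappa\}\ge\varepsilon^{-147}(4T)^{7T}.$$

*For every randomized method making fewer than $mT$ calls, there is a 1-Lipschitz function on $\mathbb X_n$ with a $\kappa$-Lipschitz gradient for which the method returns an $\varepsilon$-solution with probability at most $1/3$.*

*Proof* We have

$$1/\omega=800\cdot1600^2\cdot24^7m^{21/2}(4T)^T\le\varepsilon^{-21}(4T)^T.$$

So $\min\{n,\kappa\}\ge\omega^{-7}$, and the functions of Section 5.1 are admissible.

Fix the seed of the method. By adding redundant calls, we may assume that it calls the oracle at $x_1,\dots,x_{mT-1}$ and returns $x_{mT}$. Consider a simulated run. If $S_{ij}$ is the $k$th set in the order, the $k$th call is answered using the function $\widetilde H$ of Proposition 3 for $i,j,x_k$.

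In this run, $x_k$ depends only on the first $k-1$ sets. Conditionally on them, a given vector belongs to $S_{ij}$ with probability at most $1/M$. The same holds for each $S_{l1}$ with $l>i$. By (9), condition (13) fails at $x_k$ with probability at most $m/(3\omega^2M)$. Hence it holds for all $k\le mT$ with probability at least

$$1-\frac{m^2T}{3\omega^2M}\ge\frac23.$$

On this event, Proposition 3 and induction show that the simulated run is the true run. Moreover, $|\langle u_m,x_{mT}\rangle|\le\omega$, so

$$3f(x_{mT})\ge\lambda_m(x_{mT})-m\gamma\ge-2m\gamma=-\frac1{12\sqrt m}.$$

On the other hand, the point $x^\circ=\frac12\sqrt{ds/n}\,\sum_iu_i$ lies in $\mathbb X_n$. Since $ds/n\ge1/(2m)$, it satisfies $\langle u_i,x^\circ\rangle\ge1/(2\sqrt{2m})$ for all $i$. By (11),

$$3f(x^\circ)\le-\frac1{4\sqrt{2m}}-\gamma+2\omega+\frac\gamma4\le-\frac1{6\sqrt m}.$$

Thus $f(x_{mT})-f^*\ge1/(36\sqrt m)>\varepsilon$.

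For every seed, the method therefore succeeds with probability at most $1/3$ over the random function. Averaging over the seed gives one function on which its success probability is at most $1/3$. □

Let $\mathcal C(n,\kappa,\varepsilon)$ be the least number of calls with which a randomized method finds an $\varepsilon$-solution, with probability at least $2/3$, for every $f\in\mathcal F_\kappa$ on $\mathbb X_n$.

**Corollary 1** *Let $0<\varepsilon\le1/40$. The following statements hold with absolute constants.*

*(a) If $K=\min\{n,\kappa\}\ge\varepsilon^{-300}$, then $\mathcal C(n,\kappa,\varepsilon)=\Omega(\varepsilon^{-2}\ln K/\ln\ln K)$.*

*(b) If $n\ge\varepsilon^{-300}$, the class of all 1-Lipschitz functions on $\mathbb X_n$ requires $\Omega(\varepsilon^{-2}\ln n/\ln\ln n)$ calls.*

*(c) If $n\ge\kappa$ and $\ln\kappa\ge100\ln^2(1/\varepsilon)$, then*

$$\mathcal C(n,\kappa,\varepsilon)=\Theta\Big(\frac1{\varepsilon^2}\,\frac{\ln\kappa}{\ln\ln\kappa}\Big).$$

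*Statements (a) and (c) also hold for the subclass of functions with a $\kappa$-Lipschitz gradient.*

*Proof* For (a), apply Theorem 2 with the largest $T$ such that $(4T)^{7T}\le\sqrt K$. This $T$ is positive and of order $\ln K/\ln\ln K$. Statement (b) follows by taking $\kappa=n$.

In (c), $\kappa\ge\varepsilon^{-300}$ because $\ln(1/\varepsilon)>3$. So (a) gives the lower bound. Also $\Gamma\le3\ln(1/\varepsilon)\le\sqrt{\ln\kappa}$ and $\ln\kappa\le\Lambda\le2\ln\kappa$, whence $N=O(\ln\kappa/\ln\ln\kappa)$. Stop Algorithm 1 after three times the expected-call bound of Theorem 1. By Markov's inequality, it succeeds with probability at least $2/3$. □

**Remark 1** Theorem 2 covers the iteration $x_{k+1}=\mathcal P_{\mathbb X}[x_k-\alpha_kv_k]$ of [3], for every rule which selects the stepsize $\alpha_k$ and the weak subgradient $(v_k,c_k)$ from the answers received so far. Any additional function evaluation counts as a call. By Corollary 1(b), no such rule converges to $f^*$ at a rate, measured in calls, which depends only on the Lipschitz constant and $d_{\mathbb X}$.

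## 6 Conclusion

Even with all weak subgradients available, the dimension-free rate of convex optimization does not extend to general Lipschitz functions. For semiconcave functions it extends with an additional logarithmic factor. In the range of Corollary 1(c), this factor has the exact order $\ln\kappa/\ln\ln\kappa$. The numerical exponents in the assumptions have not been optimized.

Three questions are left open here. The first is the exact dependence on $n$ for general Lipschitz functions at fixed accuracy. The second is whether deterministic methods need the extra logarithm in Theorem 1. The third is whether a similar upper bound holds for nonsmooth weakly convex functions, to which Theorem 2 already applies.
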